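# Generalized Eigenvalues and the Chernoff Parameter of Gaussian Trees under Dependent Grafting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Gaussian trees connected by independent grafting operations have Chernoff parameter $\lambda^*=1/2$. In this paper, we determine how much algebraic structure remains when the operations are dependent. A chain of $n$ operations produces at most $n$ generalized eigenvalues on each side of $1$, with product $1$. Conversely, any $n$ distinct numbers above $1$ and $n$ distinct numbers in $(0,1)$ with total product $1$ are produced exactly by at most $n+1$ operations. For $n\ge2$, the values of $\lambda^*$ reachable by at most $n$ operations form the interval $(\frac1{n+1},\frac n{n+1})$. Our main result is that extreme values require uneven weights. Any two distinct normalized Gaussian trees with equal covariance determinants satisfy $\tau:=1/\min\{\lambda^*,1-\lambda^*\}<32\ln\kappa+305$, where $\kappa$ is the ratio of the largest to the smallest value of $1-w^2$ over their edge weights. The worst $\tau$ for given $n$ and $\kappa$ has order $\min\{n,1+\ln\kappa\}$. If only $|w|\le\rho$ is imposed, the worst $\tau$ is asymptotic to $\ln\frac1{1-\rho^2}$ as $\rho\to1$.

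## I. Introduction

Chernoff information is the best exponent of the average error probability in a binary test [1]. It is a maximum over a parameter in $[0,1]$, and the maximizer $\lambda^*$ generally has to be found numerically for multivariate Gaussian hypotheses [2]. This parameter also has an operational meaning. The two error probabilities of the maximum likelihood test have the same exponent, and their ratio tends to $\lambda^*/(1-\lambda^*)$.

Li, Wei, Wang and Yuan related these quantities to the topology of Gaussian trees. They showed in [3] that one grafting operation creates one reciprocal pair of non-unit generalized eigenvalues. In [4], [5] they expressed Chernoff information through the generalized eigenvalues and proved that $\lambda^*=1/2$ for any number of independent operations. For two dependent operations, [4] reports numerical cases with $\lambda^*$ between $0.5073$ and $0.5254$.

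These cases leave two questions. Does grafting impose further constraints on the generalized eigenvalues? Does $\lambda^*=1/2$ remain approximately true without independence? Hidden spectral constraints do occur for a single matrix supported on a tree [6]. We know of no earlier answer to either question for pairs of Gaussian trees.

We obtain three groups of results. First, we construct short grafting chains with prescribed generalized eigenvalues. Up to one extra operation and passage to limits, the only constraints are on the product of the eigenvalues and on their number on each side of $1$. Second, we find the exact range of $\lambda^*$ after $n\ge2$ operations. The limiting ratio of the two error probabilities can be arbitrarily close to $n$, but stays below $n$. Third, for normalized trees with equal determinants, we bound this ratio by a multiple of $1+\ln\kappa$, independently of the sizes and topologies of the trees. In particular, it is bounded by an absolute constant when all weights have the same magnitude. Examples show that the logarithm is necessary.

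Section II fixes the model. Section III treats the generalized eigenvalues, Section IV the range of $\lambda^*$, and Section V the role of the weights. Section VI concludes, and the longer proofs are in the appendices.

## II. System Model

A normalized Gaussian tree on $N$ nodes has zero means, unit variances and edge weights in $(-1,1)$. The covariance of two nodes is the product of the weights on the path between them. For its covariance matrix $\Sigma$ we write $K=\Sigma^{-1}$, $K(x,y)=x^TKy$ and $K(x)=K(x,x)$.

Choose any root $o$. If $v$ is joined to its parent $p$ with weight $w_v$, define the *innovations*
$$\zeta_o=x_o,\qquad \zeta_v=\frac{x_v-w_vx_p}{\sqrt{1-w_v^2}}.$$
They are independent standard Gaussian variables, so
$$K(x)=\sum_v\zeta_v(x)^2,\qquad |\Sigma|=\prod_{v\ne o}(1-w_v^2).\tag{1}$$
An off-diagonal entry of $K$ equals $-w/(1-w^2)$ on an edge of weight $w$ and vanishes elsewhere.

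A *grafting operation* removes an edge $(i,p)$ and inserts an edge $(i,q)$ of the same weight, where $q$ lies in the component of $p$. We say that it keeps $i$ and moves the edge from $p$ to $q$. By (1), it preserves $|\Sigma|$. We assume no independence between operations.

Throughout, $T_1,T_2$ are normalized Gaussian trees on the same nodes with
$$\Sigma_1\ne\Sigma_2,\qquad|\Sigma_1|=|\Sigma_2|.$$
Their generalized eigenvalues are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. We denote the reciprocals by $\mu_1\ge\dots\ge\mu_N$. These are the eigenvalues of $K_1$ relative to $K_2$, and $\prod_i\mu_i=1$. The two densities satisfy $\int p_1^sp_2^{1-s}=e^{-h(s)/2}$, where
$$h(s)=\ln\frac{|sK_1+(1-s)K_2|}{|K_2|}=\sum_i\ln(1-s+s\mu_i).$$
The function $h$ is strictly concave. Its maximizer is $\lambda^*\in(0,1)$, and the Chernoff information is $h(\lambda^*)/2$. We have
$$h'(s)=\sum_i g_s(\mu_i),\qquad g_s(\mu)=\frac{\mu-1}{1+s(\mu-1)},\tag{2}$$
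and $g_s$ is increasing in $\mu$. Exchanging the trees replaces $\lambda^*$ by $1-\lambda^*$. We measure the imbalance of the pair by
$$\tau=\frac1{\min\{\lambda^*,1-\lambda^*\}}\ge2 .$$

By the Bahadur–Rao theorem [7], the maximum likelihood test on $M$ samples errs under $T_2$ with probability asymptotic to $e^{-Mh(\lambda^*)/2}/(\lambda^*\sqrt{\pi M|h''(\lambda^*)|})$. Under $T_1$, the factor $\lambda^*$ in front of the square root becomes $1-\lambda^*$. So $\tau-1$ is the limiting ratio of the larger error probability to the smaller. This interpretation is not used in the proofs.

Several examples use the following limit. Give each edge $e$ a *length* $r_e>0$ and the weight $\sqrt{1-\varepsilon r_e}$. In the coordinates $x_o$ and $y_v=(x_v-x_o)/\sqrt\varepsilon$, formula (1) gives
$$K\longrightarrow x_o^2+\sum_{e=(u,v)}\frac{(y_u-y_v)^2}{r_e}\qquad(\varepsilon\to0),\tag{3}$$
locally uniformly in the lengths. The change of coordinates is the same for both trees. Hence their generalized eigenvalues converge to those of the limiting forms, and so does $\lambda^*$ if these forms differ.

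## III. Generalized Eigenvalues of a Grafting Chain

We begin with the elementary constraints.

**Proposition 1.** *If $T_1,T_2$ are connected by $n$ grafting operations, their generalized eigenvalues have product $1$. At most $n$ of them exceed $1$, and at most $n$ are below $1$.*

To see this, root the tree in the component of $p$ during each operation. Only $\zeta_i$ changes. Summing over the chain gives $K_1-K_2=\sum_{i\le n}(f_i^2-\tilde f_i^2)$ for some linear forms $f_i,\tilde f_i$. Thus $K_1\le K_2$ on a subspace of codimension at most $n$, and $K_1\ge K_2$ on another. The Courant–Fischer theorem gives the two counts.

The next proposition shows that almost nothing can be added to these constraints.

**Proposition 2.** *Let $a_1>\dots>a_n>1>b_1>\dots>b_n>0$ and $\prod_i a_ib_i=1$. There are two trees on $2n+1$ nodes, with positive weights and connected by at most $n+1$ grafting operations, whose generalized eigenvalues are exactly $a_1,\dots,a_n,1,b_1,\dots,b_n$.*

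The proof is in Appendix A. It turns a path into a comb while shifting $n$ weights cyclically.

The least number of operations producing such a list is therefore $n$ or $n+1$. Every list allowed by Proposition 1 is a limit of such lists, apart from unit entries. So any continuous spectral inequality valid for all chains of at most $n+1$ operations also holds for arbitrary zero-mean Gaussian pairs in dimension $2n+1$ that satisfy the conclusion of Proposition 1.

## IV. Range of $\lambda^*$ in a Dependent Grafting Chain

One operation gives a reciprocal pair of eigenvalues, and hence $\lambda^*=1/2$. Longer chains behave differently.

**Proposition 3.** *For $n\ge2$, the set of values of $\lambda^*$ over all pairs connected by at most $n$ grafting operations is the open interval $\left(\frac1{n+1},\frac n{n+1}\right)$.*

The proof is in Appendix B. Two operations already give every value in $(1/3,2/3)$.

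The extremal example has nodes $0,1,\dots,n+1$. Tree $T_1$ is the path with edges $(i-1,i)$, and $T_2$ is the star with edges $(0,i)$. In both trees the $i$-th edge has length $\gamma^{-2i}$, where $\gamma>0$. Keeping $i$ and moving its edge from $i-1$ to $0$, for $i=2,\dots,n+1$, takes $n$ operations. With root $0$ and $z_i=\gamma^iy_i$, the limits (3) are
$$K_1=x_0^2+\|(I-\gamma J)z\|^2,\qquad K_2=x_0^2+\|z\|^2,\tag{4}$$
where $J$ is the lower shift matrix of order $n+1$. The endpoint $n/(n+1)$ is approached as $\gamma\to\infty$.

## V. Edge Weights and $\lambda^*$

The example above uses very uneven weights, and we now show that this is unavoidable. Define the *spread*
$$\kappa=\frac{\max_e(1-w_e^2)}{\min_e(1-w_e^2)},$$
where $e$ runs over the edges of both trees.

**Proposition 4.** *Any two distinct normalized Gaussian trees with equal covariance determinants satisfy*
$$\tau<32\ln\kappa+305 .$$

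The proof is in Appendix C. The difficulty is that equal weights do not bound the eigenvalues. Moving many leaves from one node to another already creates an arbitrarily large one. A large $\mu_1$, balanced in the product by many $\mu_i$ slightly below $1$, would push $\lambda^*$ towards $0$.

We first show that $j$ large eigenvalues can be removed by fixing the values of $O(j)$ nodes. This step is in the spirit of the tree decompositions used for preconditioning in [8], and of the removal of a few large generalized eigenvalues in [9]. We then control how much fixing these nodes changes the product of the remaining eigenvalues.

Under a bound on the magnitude of the weights, the method gives the exact leading constant.

**Proposition 5.** *Let $0<\rho<1$ and $L=\ln\frac1{1-\rho^2}$. If two distinct normalized Gaussian trees have equal covariance determinants and all weights in $[-\rho,\rho]$, then*
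$$\tau<L+12\ln(1+L)+90 .$$
*Conversely, some pair connected by grafting, with weights in $[0,\rho]$, has $\tau\ge L$.*

The proof is in Appendix D. We can also combine the number of operations with the spread.

**Proposition 6.** *For $n\ge1$ and $\kappa\ge1$, the supremum of $\tau$ over pairs with spread at most $\kappa$ connected by at most $n$ operations is $\Theta(\min\{n,1+\ln\kappa\})$, with absolute constants.*

The upper bound follows from Propositions 3 and 4. For the lower bound, put $m=\min\{n,\lfloor\log_9\kappa\rfloor\}$. One operation with equal weights gives $\tau=2$, which settles the case $m=0$. Otherwise use example (4) with $m$ operations and $\gamma=3$. Its spread is $9^m$. By Weyl's inequality, $I-3J$ has $m$ singular values at least $2$, so (2) gives
$$0=h'(\lambda^*)\ge \frac{3m}4-\frac1{1-\lambda^*}.$$
Hence $\tau\ge m/2$ for small $\varepsilon$.

Equal weights do not force $\lambda^*$ to be near $1/2$. For $\gamma=1$, the eigenvalues of $(I-J)^T(I-J)$ in (4) are $2-2\cos\frac{(2i-1)\pi}{2n+3}$, $1\le i\le n+1$. As $n\to\infty$,
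$$\frac{h(s)}{n+1}\to\frac1\pi\int_0^\pi\ln(1+s-2s\cos\theta)\,d\theta=\ln\frac{1+s+\sqrt{(1-s)(1+3s)}}2 .$$
The limit has its unique maximum at $s=2/3$. So the supremum of $\tau$ for $\kappa=1$ lies between $3$ and $305$.

## VI. Conclusion

Dependent grafting produces a dense set of all generalized spectra with product $1$, and it can move $\lambda^*$ arbitrarily close to $0$ or $1$. The tree structure still limits how this happens. A large imbalance $\tau$ needs at least $\tau-1$ operations and a spread exponential in $\tau$, and both requirements are sharp in order. We have not determined whether the extra operation in Proposition 2 is necessary, which lists with repeated entries or unequal counts are attained exactly, or the best constant for $\kappa=1$.

## References

[1] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

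[2] F. Nielsen, "Revisiting Chernoff information with likelihood ratio exponential families," arXiv:2207.03745.

[3] B. Li, S. Wei, Y. Wang, and J. Yuan, "Chernoff information of bottleneck Gaussian trees," in *Proc. IEEE ISIT*, 2016, pp. 970–974.

[4] B. Li, S. Wei, Y. Wang, and J. Yuan, "Topological and algebraic properties of Chernoff information between Gaussian graphs," arXiv:1712.09741.

[5] B. Li, S. Wei, Y. Wang, and J. Yuan, "Chernoff information between Gaussian trees," arXiv:1712.09742.

[6] S. M. Fallat, H. T. Hall, R. H. Levene, S. A. Meyer, S. Nasserasr, P. Oblak, and H. Šmigoc, "Spectral arbitrariness for trees fails spectacularly," arXiv:2301.11073.

[7] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

[8] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, pp. 835–885, 2014.

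[9] A. Kolla, Y. Makarychev, A. Saberi, and S.-H. Teng, "Subgraph sparsification and nearly optimal ultrasparsifiers," in *Proc. ACM STOC*, 2010.

[10] R. Bhatia, *Matrix Analysis*. Springer, 1997.

## Appendix A: Proof of Proposition 2

### A. The chain

The nodes are $c_0,\dots,c_n$ and $d_1,\dots,d_n$. Define lengths by
$$r_1=1,\qquad r_{i+1}=\frac{r_i}{a_ib_i},\qquad \ell_i=r_{i+1}(a_i-1)(1-b_i).\tag{5}$$
They are positive, and $r_{n+1}=r_1$. For $1\le i\le n$:

- both trees contain $(c_i,d_i)$ with length $\ell_i$;
- $T_1$ contains $e_i=(c_{i-1},d_i)$ with length $r_i$;
- $T_2$ contains $(c_{i-1},c_i)$ with length $r_{i+1}$.

Starting from $T_1$, keep $c_0$ and move $e_1$ from $d_1$ to $c_n$. Next, for $i=2,\dots,n$ in order, keep $c_{i-1}$ and move $e_i$ from $d_i$ to $c_{i-2}$. This is a valid operation, because at that moment $e_i$ separates $\{c_{i-1},d_{i-1}\}$ from all other nodes. Finally, $e_1$ separates $\{c_n,d_n\}$ from the other nodes. Keep $c_n$ and move $e_1$ from $c_0$ to $c_{n-1}$, a step that is void if $n=1$. The result is $T_2$.

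Root both trees at $c_n$. Their innovations differ only at $c_0,\dots,c_{n-1}$. As in Proposition 1, at most $n$ generalized eigenvalues lie on each side of $1$. The middle eigenvalue is therefore exactly $1$ for every admissible $\varepsilon$.

### B. The eigenvalues

Put $u_i=y_{c_{i-1}}-y_{c_i}$ and $v_i=y_{d_i}-y_{c_i}$. Apart from the common root term, the limits (3) are
$$\sum_i\left(\frac{(u_i-v_i)^2}{r_i}+\frac{v_i^2}{\ell_i}\right)\quad\text{and}\quad\sum_i\left(\frac{u_i^2}{r_{i+1}}+\frac{v_i^2}{\ell_i}\right).$$
The $i$-th block of $\Sigma_1\Sigma_2^{-1}$ has determinant $r_i/r_{i+1}=a_ib_i$ and trace $1+(r_i+\ell_i)/r_{i+1}=a_i+b_i$. Its eigenvalues are $a_i$ and $b_i$.

It remains to obtain equality for some $\varepsilon>0$. Let $\theta_0$ be the vector of logarithms of the $2n$ prescribed numbers. It lies in the hyperplane $H\subset\mathbb R^{2n}$ of vectors with sum zero. Choose a closed ball $B\subset H$ around $\theta_0$ on which the order and signs of the coordinates do not change.

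For $\theta\in B$, build the trees by applying (5) to $e^\theta$. Let $F_\varepsilon(\theta)$ list the logarithms of their generalized eigenvalues in decreasing order, omitting the middle one. Then $F_\varepsilon:B\to H$ is continuous and tends uniformly to the identity. For small $\varepsilon$, the map $\theta\mapsto\theta_0+\theta-F_\varepsilon(\theta)$ sends $B$ into $B$. Brouwer's theorem gives a fixed point, and there $F_\varepsilon(\theta)=\theta_0$. ∎

## Appendix B: Proof of Proposition 3

### A. The bound

Put $s=1/(n+1)$ and
$$G(y)=g_s(e^y)=\frac{(n+1)(e^y-1)}{e^y+n}.$$
Then $G(0)=0$ and $G'(0)=1$. The function $G$ is strictly convex on $(-\infty,\ln n]$ and concave on $[\ln n,\infty)$. Hence $\min\{y,G(y)\}$ is concave on $[0,\infty)$. It vanishes at $0$, so it is subadditive.

Let $A>0$ be the sum of the positive numbers $\ln\mu_i$. The negative ones sum to $-A$, and there are at most $n$ of them. Subadditivity and Jensen's inequality give
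$$h'(s)\ge\min\{A,G(A)\}+nG(-A/n).$$
Strict convexity gives $A+nG(-A/n)>0$. With $b=e^{-A/n}\in(0,1)$, the inequality $G(A)+nG(-A/n)>0$ reads
$$\frac{1-b^n}{1+nb^n}>\frac{n(1-b)}{n+b}.$$
This is equivalent to $(n+1)(b+\dots+b^{n-1})+b^n>n^2b^n$, which holds for $n\ge2$. So $\lambda^*>1/(n+1)$. Exchanging the trees gives $\lambda^*<n/(n+1)$.

### B. Every value occurs

Consider (4). The matrix $I-\gamma J$ has determinant $1$, and $n$ of its singular values are at least $\gamma-1$. As $\gamma\to\infty$, the remaining one tends to $0$. Thus $h'(s)\to n/s-1/(1-s)$, and $\lambda^*\to n/(n+1)$.

As $\gamma\to0$, all $\mu_i$ tend to $1$. Since $\sum_i\ln\mu_i=0$ and
$$g_s(\mu)-\ln\mu=(\tfrac12-s)(\mu-1)^2+O(|\mu-1|^3),$$
we get $\lambda^*\to1/2$.

For the path and the star, $\lambda^*$ is a continuous function of the weights on the connected set $(0,1)^{n+1}$. By (3), it therefore takes every value in $(\frac12,\frac n{n+1})$. Exchanging the trees gives $(\frac1{n+1},\frac12)$, and one operation gives $\frac12$. ∎

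## Appendix C: Proof of Proposition 4

### A. Removing the large eigenvalues

We use three standard facts. Let $W=\ker F$, where $F$ has $k$ independent rows. Let $\nu_1\ge\dots\ge\nu_{N-k}$ be the eigenvalues of $K_1$ relative to $K_2$ on $W$. Cauchy interlacing and Jacobi's complementary minor identity give
$$\mu_i\ge\nu_i\ge\mu_{i+k},\qquad\prod_i\nu_i=\frac{|F\Sigma_1F^T|}{|F\Sigma_2F^T|}.\tag{6}$$

Second, each innovation involves at most two nodes. So vectors $y_a$ with disjoint supports satisfy, for either tree,
$$K\Big(\sum_a y_a\Big)\le2\sum_aK(y_a).\tag{7}$$

Third, call a set of nodes of a rooted tree *closed* if it contains the root and the lowest common ancestor of any two of its elements. Any $m\ge1$ nodes lie in a closed set of size at most $2m$. The paths joining each non-root element of a closed set to its nearest ancestor in the set have disjoint edges and disjoint interiors. The marginal on a closed set is thus a normalized Gaussian tree, whose weights are the products along these paths.

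Root $T_1,T_2$ at the same node $o$. Fix $t\ge6$ and put
$$s=1/t,\qquad X=t^2/32,\qquad Y=8X,\qquad j=\#\{i:\mu_i>X\}.$$
The hypotheses of Propositions 4 and 5 are symmetric in the two trees. To prove $\tau<t$, it is therefore enough to prove $h'(s)>0$. For a node set $S$, write $W_S=\{x:x_v=0\text{ for all }v\in S\}$.

**Lemma 1.** *If $j\ge1$, there is a set $S$, closed in $T_2$, with $j\le|S|\le6j$ and $K_1\le YK_2$ on $W_S$.*

*Proof.* Start with $S=\emptyset$ and visit the nodes of $T_2$, children before parents. At $v$, let $C_v$ consist of $v$ and the descendants whose path to $v$ avoids the current $S$. If some $y_v$ supported on $C_v$ has $K_1(y_v)>4XK_2(y_v)$, add $v$ to $S$ and scale so that $K_1(y_v)=1$.

At the end, each component of $T_2-S$ equals $C_v$ for its top node $v\notin S$. So $K_1\le4XK_2$ for vectors supported on one component. The form $K_2$ is additive over these components, and (7) gives $K_1\le8XK_2$ on $W_S$.

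The sets $C_v$, $v\in S$, are disjoint. The matrix $(K_1(y_u,y_v))_{u,v\in S}$ has trace $|S|$, and its eigenvalues lie in $[0,2]$ by (7). At least $|S|/3$ of them are therefore at least $1/2$. For $c\ne0$ in the span of the corresponding eigenvectors, $y=\sum c_vy_v$ satisfies
$$K_1(y)\ge\frac{\|c\|^2}2,\qquad K_2(y)<\frac{\|c\|^2}{2X},$$
again by (7). Hence $j\ge|S|/3$. Add arbitrary nodes if $|S|<j$, and then pass to a closed set of at most twice the size. Enlarging $S$ preserves the bound on $W_S$. ∎

For a subspace $W\subseteq W_S$ with relative eigenvalues $\nu_i$, define
$$Q(W)=\sum_i\left(\ln\nu_i+\frac{(\nu_i-1)^2}{8Y^3}\right).$$

**Lemma 2.** *If $j=0$, then $h'(s)>0$. If $j\ge1$ and $W\subseteq W_S$ has codimension $k$ in $\mathbb R^N$, then*
$$h'(s)\ge j(t-33-\ln Y)-2k+Q(W).\tag{8}$$

*Proof.* We have
$$\frac{d}{d\mu}\big(g_s(\mu)-\ln\mu\big)=(\mu-1)\,\frac{1-2s-s^2(\mu-1)}{\mu\,(1+s(\mu-1))^2}.$$
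For $0<\mu\le Y$, the last numerator is at least $1/4$ and the denominator is at most $Y^3$. Integrating from $1$ gives
$$g_s(\mu)\ge\ln\mu+\frac{(\mu-1)^2}{8Y^3}\qquad(0<\mu\le Y).\tag{9}$$
If $j=0$, sum (9) over all $\mu_i$, which have product $1$ and are not all $1$.

If $j\ge1$, split the sum (2) into three parts. For $i\le j$ we have $g_s(\mu_i)\ge g_s(X)\ge t-t^2/X=t-32$. For $j<i\le N-k$, use $g_s(\mu_i)\ge g_s(\nu_i)$ and (9). This yields all terms of $Q(W)$ except at most $j$, each of which is at most $1+\ln Y$. At most $k$ indices remain, and $g_s\ge-2$. ∎

### B. Main proof

Assume $j\ge1$, and take $S$ from Lemma 1. Put $r=\min_e(1-w_e^2)$, so that every $1-w_e^2$ lies in $[r,\kappa r]$. We will find $W\subseteq W_S$ of codimension $k\le2|S|$ in $\mathbb R^N$ with
$$Q(W)\ge-|S|\big(1+\ln(512\kappa^4Y^3)\big).\tag{10}$$

This is sufficient. Indeed, (8), $|S|\le6j$ and $Y=t^2/4$ give
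$$h'(s)/j\ge t-24\ln\kappa-38\ln t-75 .$$
Since $38\ln t\le t/4+153$, the right side is positive at $t=32\ln\kappa+305$.

Below, $\zeta_v$ denotes the innovations of $T_1$, and $\Sigma[S]$ denotes a principal submatrix. Given all $\zeta_v$ with $v\notin S$, the vector $x_S$ is a triangular affine function of the remaining innovations. Hence
$$\big|\operatorname{Cov}_1(x_S\mid\zeta_v,\ v\notin S)\big|\ge r^{|S|-1}.\tag{11}$$

If $\kappa r>1/2$, take $W=W_S$. We have $|\Sigma_1[S]|\ge r^{|S|-1}$ by (11), and $|\Sigma_2[S]|\le1$. So (6) gives $\prod\nu_i\ge(2\kappa)^{-|S|}$, which implies (10). From now on $\kappa r\le1/2$, and all weights satisfy $w^2\ge1/2$.

A *spine* is the $T_2$-path from a node of $S\setminus\{o\}$ to its nearest ancestor in $S$. An edge of a spine is *matched* if neither endpoint is in $S$ and its endpoints are also adjacent in $T_1$, with any weight. Let $m_P\ge1$ be the number of unmatched edges of the spine $P$. Put $R_P=1-\prod_{e\in P}w_e^2$, using the weights of $T_2$. Then $|\Sigma_2[S]|=\prod_PR_P$.

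**Step 1: choice of $W$.** Fix a spine $P$ with nodes $u_0,\dots,u_\ell$. Let
$$\phi_i=\alpha_ix_{u_i}+\beta_ix_{u_{i-1}}$$
be the innovation belonging to its $i$-th edge, taken in $T_1$ if the edge is matched and in $T_2$ otherwise. For either orientation of the edge,
$$r\le\alpha_i^{-2}\le2\kappa r,\qquad 1-\kappa r\le\frac{\alpha_i^2}{\beta_i^2}\le\frac1{1-\kappa r}.$$

Choose nonzero $c_1,\dots,c_\ell$ with $c_i\alpha_i+c_{i+1}\beta_{i+1}=0$ for $i<\ell$. Then $\sum_ic_i\phi_i$ depends only on $x_{u_0}$ and $x_{u_\ell}$. Scale so that $\max_i(c_i\alpha_i)^2=1$. Each number $(c_i\alpha_i)^2$ is at least $1-\kappa r$ times either of its neighbours. Therefore $c_i^2\le2\kappa r$ and
$$\sum_ic_i^2\ge r\sum_{d=0}^{\ell-1}(1-\kappa r)^d=\frac{1-(1-\kappa r)^\ell}{\kappa}\ge\frac{R_P}\kappa .$$

Let $D_P$ and $D_P'$ be the sums of $c_i\phi_i$ over the matched and the unmatched edges, respectively. Call $P$ *long* if $R_P>4\kappa^2rm_P$. For a long spine,
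$$\operatorname{Var}_2(D'_P)\le2\kappa rm_P,\qquad\operatorname{Var}_1(D_P)\ge\frac{R_P}{\kappa}-2\kappa rm_P\ge\frac{R_P}{2\kappa}.$$
Let $F$ list the coordinates $x_S$ and the forms $D_P$ of the long spines, and put $W=\ker F$.

Under $T_1$, the forms $D_P$ involve disjoint sets of innovations $\zeta_v$, all with $v\notin S$. They are thus independent, and (11) gives
$$|F\Sigma_1F^T|\ge r^{|S|-1}\prod_{P\text{ long}}\frac{R_P}{2\kappa}.$$
In particular the rows of $F$ are independent, and there are $k\le2|S|$ of them.

Since $D_P+D'_P$ is a linear function of $x_S$, replacing $D_P$ by $D'_P$ does not change $|F\Sigma_2F^T|$. The Hadamard–Fischer inequality gives
$$|F\Sigma_2F^T|\le\prod_PR_P\prod_{P\text{ long}}2\kappa rm_P .$$
There are $|S|-1$ spines, and those that are not long satisfy $r/R_P\ge1/(4\kappa^2m_P)$. So (6) yields
$$\prod_i\nu_i\ge\prod_P\frac1{4\kappa^2m_P}.\tag{12}$$

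**Step 2: unmatched edges move eigenvalues away from $1$.** Call a node *free* if it is not in $S$ and lies on no spine. In $T_2$, all descendants of a free node are free, and an interior node of a spine has exactly one child that is not free.

For $v\notin S$, let $B_v$ consist of $v$ and the $T_2$-subtrees of its free children. Define $y_v(u)=(\Sigma_2)_{uv}$ for $u\in B_v$, and $y_v(u)=0$ otherwise. These vectors form a triangular basis of $W_S$. Let $G_1,G_2$ be the Gram matrices of $K_1,K_2$ in this basis.

The $T_2$-innovations of $y_v$ vanish, except at $v$ and at its non-free child if there is one. The matrix of these innovations has at most two nonzero entries in each row and column, each of magnitude at most $r^{-1/2}$. Hence $\|G_2\|\le4/r$.

Take an unmatched edge $(u,u')$ with no endpoint in $S$. The sets $B_u,B_{u'}$ are disjoint, and $(u,u')$ is the only $T_2$-edge between them. We choose $v\in B_u$ and $v'\in B_{u'}$ as follows.

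- If no $T_1$-edge joins $B_u$ to $B_{u'}$, take $(v,v')=(u,u')$.
- Otherwise, take such a $T_1$-edge $(v,v')$ with the largest sum of $T_2$-depths. It is the only $T_1$-edge between $B_v$ and $B_{v'}$. It differs from $(u,u')$, which is unmatched, so no $T_2$-edge joins $B_v$ to $B_{v'}$.

In both cases, exactly one of the two trees has an edge between $B_v$ and $B_{v'}$, and its only such edge is $(v,v')$. If $w$ is the weight of that edge, then
$$|(G_1-G_2)_{vv'}|=\frac{|w|}{1-w^2}\ge\frac1{\sqrt2\,\kappa r}.$$

The sets $B_u$ of different interior spine nodes are disjoint, so different unmatched edges give different pairs $\{v,v'\}$. At most $2|S|$ spine edges meet $S$. The relative eigenvalues $\tilde\nu_i$ on $W_S$ therefore satisfy
$$\sum_i(\tilde\nu_i-1)^2\ge\frac{\|G_1-G_2\|_F^2}{\|G_2\|^2}\ge\frac{\sum_Pm_P-2|S|}{16\kappa^2}.$$

The subspace $W$ has codimension at most $|S|$ in $W_S$. By interlacing, passing to $W$ lowers the contribution of eigenvalues above $1$ by at most $|S|Y^2$. It lowers the contribution of those below $1$ by at most $|S|$. Thus
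$$\sum_i(\nu_i-1)^2\ge\frac{\sum_Pm_P}{16\kappa^2}-3|S|Y^2.\tag{13}$$

**Step 3: combination.** Put $Z=128\kappa^2Y^3$. From (12), (13) and $m/Z\ge\ln(m/Z)$,
$$Q(W)\ge\sum_P\left(\frac{m_P}Z-\ln(4\kappa^2m_P)\right)-|S|\ge-|S|\big(1+\ln(4\kappa^2Z)\big).$$
This is (10). ∎

## Appendix D: Proof of Proposition 5

### A. The upper bound

We use the notation of Appendix C. Assume $j\ge1$, take $S$ from Lemma 1, and put $W=W_S$ and $k=|S|$.

Let $\eta_1\ge\dots\ge\eta_k$ be the eigenvalues of $\Sigma_2[S]$ relative to $\Sigma_1[S]$. By (6), $\prod\nu_i=1/\prod\eta_i$. The $\mu_i$ are also the eigenvalues of $\Sigma_2$ relative to $\Sigma_1$, so interlacing gives $\eta_i\le X$ for $i>j$.

Let $S'\supseteq S$ be closed in $T_1$, with $|S'|\le2k$. The $T_1$-marginal on $S'$ is a normalized Gaussian tree with weights in $[-\rho,\rho]$. The coefficient vector of each of its innovations has squared norm at most $2e^L$. Since $\Sigma_1[S]^{-1}$ is a Schur complement of $\Sigma_1[S']^{-1}$,
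$$\operatorname{tr}\Sigma_1[S]^{-1}\le4ke^L\le24je^L,\qquad\operatorname{tr}\Sigma_2[S]=k\le6j .$$

For positive definite $A,B$, Horn's inequality bounds the product of the $j$ largest eigenvalues of $AB$ by the product of the $j$ largest of $A$ times the product of the $j$ largest of $B$ [10, Ch. III]. With the AM–GM inequality, this gives $\prod_{i\le j}\eta_i\le(144e^L)^j$. Hence
$$Q(W)\ge-j(L+\ln144+5\ln X),$$
and (8) gives
$$h'(s)/j\ge t-L-12\ln t-32 .$$

Take $t=L+12\ln(1+L)+90$. Then $t\le90(1+L)$, so $12\ln t\le12\ln(1+L)+54$. Thus $h'(s)>0$.

### B. The example

We may assume $L>2$, since $\tau\ge2$ always holds. Put $w_i=\sqrt{1-e^{-iL/m}}$ for $0\le i\le m$, so that $w_0=0$ and $w_m=\rho$. Both trees are stars with center $o$ and leaves $0,\dots,m$. Leaf $i$ has weight $w_i$ in $T_1$ and weight $w_i'=w_{i+1}$ in $T_2$, with indices taken modulo $m+1$.

These stars are connected by grafting, because three operations exchange the weights of two leaves $a,b$:
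$$(o,a)\to(b,a),\qquad(o,b)\to(o,a),\qquad(b,a)\to(b,o).$$

Write $v_i=1-w_i^2$ and $v_i'=1-w_i'^2$. Eliminating the leaves from $sK_1+(1-s)K_2$ gives
$$e^{h(s)}=\prod_{i=0}^m\Big(1-s+s\frac{v_i'}{v_i}\Big)\left(1+\sum_{i=0}^m\frac{s(1-s)(w_i-w_i')^2}{sv_i'+(1-s)v_i}\right).$$

Let $m\to\infty$. The factors with $i<m$ have product tending to $e^{-sL}$. The summands with $i<m$ total at most $e^L\max_{i<m}(w_{i+1}-w_i)$, which tends to $0$. For $i=m$ we have $v_m=e^{-L}$, $v_m'=1$ and $w_m-w_m'=\rho$. Hence, uniformly in $s$,
$$h(s)\to H(u)=uL+\ln(1-\rho^2u^2),\qquad u=1-s.$$

The function $H$ is strictly concave. At $u=1-1/L$,
$$H'(u)=L-\frac{2\rho^2u}{1-\rho^2u^2}>L-\frac1{1-u}=0 .$$
Its maximizer therefore exceeds $1-1/L$. For large $m$ we obtain $\lambda^*<1/L$, and so $\tau>L$. ∎
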